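\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A short convergence proof for inexact proximal methods\\ with the latent group lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ISTA and FISTA for least squares with the latent group lasso penalty, when the projection needed at step $m$ is computed within distance $\epsilon_0/m^\alpha$. Villa, Rosasco, Mosci and Verri proved the rates $O(1/m)$ for $\alpha>2$ and $O(1/m^2)$ for $\alpha>4$, respectively, by reduction to the theory of inexact proximal methods. We give a short, self-contained proof of both rates. The classical energy is evaluated at the exact proximal points, which the algorithm never computes, and the triangle inequality then controls the propagation of the errors. Neither $\varepsilon$-subdifferentials nor a Gronwall-type lemma are needed. The same argument lowers the conditions to $\alpha>1$ and $\alpha>2$, and we show that these exponents are optimal.
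\end{abstract}

{\bf keywords:} Structured sparsity, inexact proximal methods, convergence rates\\

{\bf AMS Classification:} 65K10, 90C25

\section{Introduction}

The latent group lasso penalty \cite{JOV,OJV} favors vectors supported on a union of prescribed, possibly overlapping, groups of variables. Its proximity operator requires a projection onto an intersection of cylinders, which in general can only be approximated. One therefore needs to know how accurate this projection must be for ISTA and FISTA \cite{BT} to keep their rates. The main theorem of Villa, Rosasco, Mosci and Verri \cite[Theorem 2]{VRMV} states that an error $\epsilon_0/m^\alpha$ at step $m$ is admissible, with $\alpha>2$ for ISTA and $\alpha>4$ for FISTA.

Their proof converts the error in the projection into an error in the value of the proximal subproblem, and then invokes Propositions 1 and 2 of Schmidt, Le Roux and Bach \cite{SLB}. Most of the work lies in those propositions. An approximate minimizer is first described through the $\varepsilon$-subdifferential. This gives a perturbed energy inequality, in which the errors are multiplied by the unknown iterates. A discrete Gronwall-type (Bihari--LaSalle) lemma bounds the iterates, and the bound is substituted back into the energy inequality. This theory was developed further in \cite{AD}. Its most streamlined version known to us, due to Salzo, retains these ingredients \cite[Proposition 1.2, Fact 2.3, Lemmas 3.3 and 3.4]{Salzo}.

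Other approaches are available. Reem and De Pierro \cite{RD} measure the error by a distance, as we do. Their error condition involves the iterates and local bounds on the objective, and their Theorem 3.6 weighs the $m$-th error by at least a multiple of $m^2$, which calls for $\alpha>3$. Attouch and Peypouquet \cite[Theorem 4]{AP} treat a variant of FISTA under the condition $\sum m\epsilon_m<\infty$, again with a Gronwall-type lemma. Their errors lie in the argument of the proximity operator. Ours cannot in general be moved there, since the proximity operator of a norm vanishes near the origin. The criteria of \cite{VSBV,BTB} require a dual feasible point, which an approximate projection need not be.

In this paper we avoid the perturbed energy inequality altogether. Each computed iterate $x^m$ is close to the point $\bar x^m$ that an exact step from the same position would have produced. The points $\bar x^m$ satisfy the error-free one-step inequality, and an error only displaces the starting points of the following steps. The energy at the points $\bar x^m$ is the squared length of a vector of $\R\times\R^d$, and such a displacement merely translates this vector. Its effect is therefore bounded by the triangle inequality. Errors in function values are charged only at the end and are never propagated, which is why the exponents are halved.

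The ingredients are classical. We use the surrogate functional of \cite{DDD} and the energy of \cite{BT}, with the usual choice of test point (see e.g.\ \cite{CD}). For nonaccelerated methods, bounding the distance to a minimizer by comparison with the exact step goes back to Rockafellar \cite{Roc}; see also \cite{CW}. Auxiliary ``shadow'' points appear in the accelerated variant of \cite{YL}. Our contribution is to apply Rockafellar's comparison to the whole accelerated energy, function values included.

Section \ref{sec:problem} states the problem. Section \ref{sec:analysis} contains the complete proof, which takes for granted only the Hahn--Banach theorem in $\R^d$, the duality of $\ell_p$ and $\ell_q$, and the characterization \eqref{eq:proj} of projections. Section \ref{sec:sharp} shows that the exponents cannot be lowered further.\\

\noindent{\bf Notation}. We write $\nor{\cdot}$ for the Euclidean norm and the associated operator norm, $\nor{x}_{G,q}$ for the $\ell_q$ norm of $(x_j)_{j\in G}$, and $q$ for the exponent conjugate to $p$. We set $\zeta(\alpha)=\sum_{i\ge1}i^{-\alpha}$. The projection $w=\pi_C(x)$ onto a nonempty closed convex set $C$ is the point of $C$ such that
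\begin{equation}\label{eq:proj}
\scal{u-w}{x-w}\le 0\qquad\text{for all }u\in C.
\end{equation}

\section{The latent group lasso problem}\label{sec:problem}

Let $\G=\{G_1,\dots,G_B\}$ be a family of sets with union $\{1,\dots,d\}$. Let $p\in(1,+\infty]$, $\tau>0$, $y\in\R^n$, and let $\Psi:\R^d\to\R^n$ be linear and nonzero. The functional to be minimized is
\[
\E(x)=\frac1n\nor{\Psi x-y}^2+2\tau\,\Omega(x),\qquad
\Omega(x)=\min\Big\{\sum_{r=1}^B\nor{v_r}_p\ :\ \sum_{r=1}^B v_r=x,\ \operatorname{supp}v_r\subseteq G_r\Big\}.
\]
The penalty $\Omega$ is a norm. Indeed, it is finite because the groups cover all indices, it dominates $\nor{\cdot}_p$, and decompositions can be added and rescaled. Hence $\E$ is convex, continuous and coercive. We fix any minimizer $x^*$ and set
\[
\sigma=\frac{\nor{\Psi^T\Psi}}{n},\qquad \lambda=\frac\tau\sigma,\qquad f=\frac{\E-\E(x^*)}{\sigma}\ \ge 0 .
\]
The algorithms access the penalty through the compact convex set
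\[
K=\{u\in\R^d:\ \nor{u}_{G,q}\le1\text{ for all }G\in\G\}\subseteq[-1,1]^d .
\]
Its diameter $\Delta\le2\sqrt d$ depends only on $p$ and $\G$.

\section{An elementary analysis of the proximal algorithm}\label{sec:analysis}

\subsection{Proximal methods}

Given $x^0\in\R^d$, let $h^1=x^0$ and $s_1=1$. For $m\ge1$, both methods perform the update
\begin{equation}\label{eq:scheme}
\hat h^m=h^m-\frac1{n\sigma}\Psi^T(\Psi h^m-y),\qquad
x^m=\hat h^m-w^m,\qquad
h^{m+1}=x^m+\frac{s_m-1}{s_{m+1}}(x^m-x^{m-1}),
\end{equation}
where $w^m$ is an approximation of $\pi_{\lambda K}(\hat h^m)$. ISTA is the choice $s_m\equiv1$. FISTA is the choice $s_{m+1}=\frac12\big(1+\sqrt{1+4s_m^2}\big)$. In the latter case $s_m+\frac12\le s_{m+1}\le s_m+1$, and we have
\begin{equation}\label{eq:s}
s_{m+1}(s_{m+1}-1)=s_m^2,\qquad \frac{m+1}2\le s_m\le m .
\end{equation}

\subsection{The exact proximal step}

The first lemma collects two known facts about $K$ (see \cite{OJV} and \cite[Lemmas 1 and 2]{VRMV}). Part (ii), for which we follow the argument of \cite{VRMV}, serves only to show that the active set strategy in their Algorithm 1 is covered by \eqref{eq:scheme}.

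\begin{lemma}\label{lem:K}
Let $x\in\R^d$.
\begin{itemize}
\item[(i)] $\Omega(x)=\max_{u\in K}\scal ux$.
\item[(ii)] The point $\pi_{\lambda K}(x)$ does not change if any groups with $\nor{x}_{G,q}\le\lambda$ are omitted from the definition of $K$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By the Hahn--Banach theorem, a norm is the maximum of the linear functionals it dominates. Now $\scal u\cdot\le\Omega$ means that $\sum_r\scal u{v_r}\le\sum_r\nor{v_r}_p$ whenever $\operatorname{supp}v_r\subseteq G_r$. This holds if and only if $\nor u_{G_r,q}\le1$ for every $r$.

(ii) Let $w$ be the projection of $x$ onto the larger set. Then $|w_j|\le|x_j|$ for all $j$, since otherwise replacing $w_j$ by $x_j$ would give a point of that set closer to $x$. Thus $w$ satisfies the omitted constraints as well.
\end{proof}

The second lemma concerns a single step without errors. Inequality \eqref{eq:lower} is a form of the basic inequality of \cite[Lemma 2.3]{BT}, and $\delta$ is the minimum of the surrogate functional of \cite{DDD}.

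\begin{lemma}\label{lem:step}
Let $h\in\R^d$, $\hat h=h-\frac1{n\sigma}\Psi^T(\Psi h-y)$ and $\bar x=\hat h-\pi_{\lambda K}(\hat h)$. There is a number $\delta$ such that, for all $z\in\R^d$,
\begin{align}
\delta+\nor{\bar x-z}^2&\le f(z)+\nor{h-z}^2,\label{eq:lower}\\
f(z)&\le\delta+\nor{z-\bar x}^2+2\lambda\Delta\nor{z-\bar x}.\label{eq:upper}
\end{align}
In particular, $\delta\ge f(\bar x)\ge0$.
\end{lemma}
\begin{proof}
Let $Q(z)=f(z)+\nor{z-h}^2-\frac1{n\sigma}\nor{\Psi(z-h)}^2$. By the choice of $\sigma$,
\[
f(z)\le Q(z)\le f(z)+\nor{z-h}^2 .
\]
Let $w=\pi_{\lambda K}(\hat h)$, so that $\hat h=\bar x+w$. Expanding the squares and using Lemma \ref{lem:K}(i), we find constants $c$ and $\delta$, independent of $z$, such that
\[
Q(z)=c+\nor{z-\hat h}^2+2\lambda\Omega(z)=\delta+\nor{z-\bar x}^2+2\max_{u\in\lambda K}\scal{u-w}{z}.
\]
The maximum is nonnegative (take $u=w$), which gives \eqref{eq:lower}. It is at most $\lambda\Delta\nor{z-\bar x}$, because $\scal{u-w}{\bar x}\le0$ by \eqref{eq:proj}. This gives \eqref{eq:upper}.
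\end{proof}

\subsection{Convergence analysis}

We use the same notion of accuracy as \cite{VRMV}. It places no restriction on the inner algorithm, and it does not require $w^m\in\lambda K$.

\begin{definition}
The projection at step $m$ is computed with tolerance $\epsilon_m$ if $\nor{w^m-\pi_{\lambda K}(\hat h^m)}\le\epsilon_m$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $x^0\in\R^d$, and let the projection at each step $m\ge1$ of \eqref{eq:scheme} be computed with tolerance $\epsilon_m=\epsilon_0/m^\alpha$. Set $\rho=\nor{x^0-x^*}$ and $\eta=\sigma\epsilon_0^2+2\tau\Delta\epsilon_0$. The following hold for all $m\ge1$.
\begin{itemize}
\item If $\alpha>1$, then ISTA satisfies
\begin{equation}\label{eq:ista}
\E\Big(\frac1m\sum_{i=1}^m x^i\Big)-\E(x^*)\le\frac{C_I}m,\qquad
C_I=\sigma\big(\rho+\epsilon_0\zeta(\alpha)\big)^2+\eta\,\zeta(\alpha).
\end{equation}
\item If $\alpha>2$, then FISTA satisfies
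\begin{equation}\label{eq:fista}
\E(x^m)-\E(x^*)\le\frac{C_F}{m^2},\qquad
C_F=4\sigma\big(\rho+3\epsilon_0\zeta(\alpha-1)\big)^2+\eta .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Let $\bar x^m$ and $\delta_m$ be given by Lemma \ref{lem:step} for $h=h^m$, and let $\bar x^0=x^0$, $\delta_0=f(x^0)$. The errors $e^m=x^m-\bar x^m$ satisfy $e^0=0$ and $\nor{e^m}\le\epsilon_m$. By \eqref{eq:upper},
\begin{equation}\label{eq:transfer}
\E(x^m)-\E(x^*)\le\sigma\delta_m+\eta\,m^{-\alpha}.
\end{equation}
It is therefore enough to bound the nonnegative numbers
\[
D_m=\delta_1+\dots+\delta_m\quad\text{(ISTA)},\qquad D_m=s_m^2\delta_m\quad\text{(FISTA)}.
\]
With $D_0=0$, in both cases $D_m-D_{m-1}=s_m^2\delta_m-s_m(s_m-1)\delta_{m-1}$. For $m\ge1$ define
\[
z^m=\Big(1-\frac1{s_m}\Big)\bar x^{m-1}+\frac{x^*}{s_m},\qquad
a^m=s_m(h^m-z^m),\qquad b^m=s_m(\bar x^m-z^m).
\]
By convexity, $f(z^m)\le(1-1/s_m)\delta_{m-1}$. Hence \eqref{eq:lower} at $z=z^m$, multiplied by $s_m^2$, gives
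\begin{equation}\label{eq:energy}
D_m+\nor{b^m}^2\le D_{m-1}+\nor{a^m}^2 .
\end{equation}
The errors enter only in passing from $b^m$ to $a^{m+1}$. By \eqref{eq:scheme},
\begin{align*}
a^{m+1}&=s_{m+1}x^m+(s_m-1)(x^m-x^{m-1})-(s_{m+1}-1)\bar x^m-x^*,\\
b^m&=\bar x^m+(s_m-1)(\bar x^m-\bar x^{m-1})-x^*,
\end{align*}
so that
\[
\xi^m:=a^{m+1}-b^m=s_{m+1}e^m+(s_m-1)(e^m-e^{m-1}).
\]
Let $R_m$ be the square root of the right-hand side of \eqref{eq:energy}. The triangle inequality in $\R\times\R^d$ and \eqref{eq:energy} yield
\[
R_{m+1}=\big\|\big(\sqrt{D_m},\,b^m+\xi^m\big)\big\|\le\big\|\big(\sqrt{D_m},\,b^m\big)\big\|+\nor{\xi^m}\le R_m+\nor{\xi^m}.
\]
Since $R_1=\rho$ and $D_m\le R_m^2$, we obtain
\begin{equation}\label{eq:key}
D_m\le\Big(\rho+\sum_{i=1}^{m-1}\nor{\xi^i}\Big)^2 .
\end{equation}

For ISTA we have $\xi^i=e^i$, so the sum in \eqref{eq:key} is at most $\epsilon_0\zeta(\alpha)$. Averaging \eqref{eq:transfer} and using the convexity of $\E$ gives \eqref{eq:ista}.

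For FISTA, \eqref{eq:s} gives $\nor{\xi^i}\le2i\nor{e^i}+(i-1)\nor{e^{i-1}}$, so the sum in \eqref{eq:key} is at most $3\epsilon_0\zeta(\alpha-1)$. Inserting $\delta_m\le4D_m/m^2$ in \eqref{eq:transfer} gives \eqref{eq:fista}.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 2]{VRMV}. The constants depend only on $p,\G,\sigma,\tau,\alpha$, on $\epsilon_0$ and on $\nor{x^0-x^*}$. The dependence on $\epsilon_0$ and $x^*$ is implicit in \cite{VRMV}, where it enters through the bounds of \cite{SLB}.

\section{Optimality of the exponents}\label{sec:sharp}

This section is not needed for the proof above. Take $d=n=2$, $\G=\{\{1\},\{2\}\}$, $\tau=1$ and, for $0<\mu\le1$,
\[
\Psi=\operatorname{diag}\big(\sqrt{2\mu},\sqrt2\big),\qquad y=\big(\sqrt{2/\mu},0\big).
\]
Then $\sigma=\lambda=1$, $K=[-1,1]^2$, $x^*=0$, and
\[
f(x)=\mu x_1^2+2(|x_1|-x_1)+x_2^2+2|x_2|,\qquad \hat h=\big((1-\mu)h_1+1,\,0\big).
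\]
We start from $x^0=0$ and fix $\epsilon_0>0$. A sequence $(x^m)$ is an admissible run of \eqref{eq:scheme} exactly when $\nor{x^m-\bar x^m}\le\epsilon_m$ for all $m\geq 1$.

\begin{example}
Let $\mu=1$. Every exact step returns $0$, so $x^m=(-\epsilon_m,0)$ is an admissible run of both methods. It satisfies
\[
f\Big(\frac1m\sum_{i=1}^mx^i\Big)\ge\frac4m\sum_{i=1}^m\epsilon_i,\qquad f(x^m)\ge4\epsilon_m .
\]
Thus the rate in \eqref{eq:ista} fails for $\alpha\le1$, and the rate in \eqref{eq:fista} fails for $\alpha<2$.
\end{example}

\begin{example}\label{ex:critical}
Consider FISTA with $\alpha=2$. Let $t_m=\sum_{i=1}^m1/s_i$ and $\kappa=\epsilon_0/5$. Fix $M\ge1$, take $\mu=1/(M^2t_M)$, and set $x^m=(\kappa t_m,0)$ for $m\le M$. Then $h^m=(\kappa\theta_m,0)$, where $\theta_1=0$ and $\theta_m=t_m-1/(s_{m-1}s_m)$ for $m\ge2$. We have $0\le\theta_m\le t_M$, and $0\le t_m-\theta_m\le4/m^2$ by \eqref{eq:s}. Hence $\bar x^m=(1-\mu)h^m$ and
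\[
\nor{x^m-\bar x^m}=\kappa\,(t_m-\theta_m+\mu\theta_m)\le\kappa\Big(\frac4{m^2}+\frac1{M^2}\Big)\le\frac{\epsilon_0}{m^2}.
\]
Continued with exact steps, this run is admissible. However, $M^2f(x^M)=\kappa^2t_M\ge\kappa^2\log M$. Since $M$ is arbitrary, for $\alpha=2$ there is no constant $C_F$ depending only on the parameters listed after the proof of Theorem \ref{thm:main}.
\end{example}

\section{Discussion}

We have derived the rates of inexact ISTA and FISTA for the latent group lasso from the error-free energy inequality and the triangle inequality. With constants depending only on the stated parameters, the rates hold if and only if $\alpha>1$ and $\alpha>2$, respectively. In Example \ref{ex:critical} the data vary with $M$, so we do not decide whether $\alpha=2$ suffices for FISTA when the constant may depend arbitrarily on $\Psi$ and $y$.

The group structure was used only through Lemma \ref{lem:K}, so the proof applies to any norm on $\R^d$, with $K$ its dual unit ball. The square loss may also be replaced by any convex $F$ with $2\sigma$-Lipschitz gradient, provided a minimizer exists. In Lemma \ref{lem:step} one then takes $\hat h=h-\nabla F(h)/(2\sigma)$ and replaces $\frac1n\nor{\Psi(z-h)}^2$ by $F(z)-F(h)-\scal{\nabla F(h)}{z-h}$, which again lies between $0$ and $\sigma\nor{z-h}^2$.

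\begin{thebibliography}{99}

\bibitem{AP} H.~Attouch and J.~Peypouquet, \emph{The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$}, SIAM J. Optim., 26 (2016), pp.~1824--1834. arXiv:1510.08740.

\bibitem{AD} J.-F.~Aujol and C.~Dossal, \emph{Stability of over-relaxations for the forward-backward algorithm, application to FISTA}, SIAM J. Optim., 25 (2015), pp.~2408--2433.

\bibitem{BTB} M.~Barr\'e, A.~Taylor, and F.~Bach, \emph{A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives}, Open J. Math. Optim., 3 (2022), article 1.

\bibitem{BT} A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{CD} A.~Chambolle and C.~Dossal, \emph{On the convergence of the iterates of the ``fast iterative shrinkage/thresholding algorithm''}, J. Optim. Theory Appl., 166 (2015), pp.~968--982.

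\bibitem{CW} P.~L.~Combettes and V.~R.~Wajs, \emph{Signal recovery by proximal forward-backward splitting}, Multiscale Model. Simul., 4 (2005), pp.~1168--1200.

\bibitem{DDD} I.~Daubechies, M.~Defrise, and C.~De~Mol, \emph{An iterative thresholding algorithm for linear inverse problems with a sparsity constraint}, Comm. Pure Appl. Math., 57 (2004), pp.~1413--1457.

\bibitem{JOV} L.~Jacob, G.~Obozinski, and J.-P.~Vert, \emph{Group lasso with overlap and graph lasso}, in Proceedings of ICML, 2009.

\bibitem{OJV} G.~Obozinski, L.~Jacob, and J.-P.~Vert, \emph{Group lasso with overlaps: the latent group lasso approach}, arXiv:1110.0413, 2011.

\bibitem{RD} D.~Reem and A.~De~Pierro, \emph{A new convergence analysis and perturbation resilience of some accelerated proximal forward-backward algorithms with errors}, arXiv:1508.05631, 2015.

\bibitem{Roc} R.~T.~Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim., 14 (1976), pp.~877--898.

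\bibitem{Salzo} S.~Salzo, \emph{The iterates of FISTA converge even under inexact computations and stochastic gradients}, arXiv:2511.12665, 2025.

\bibitem{SLB} M.~Schmidt, N.~Le~Roux, and F.~Bach, \emph{Convergence rates of inexact proximal-gradient methods for convex optimization}, in Advances in Neural Information Processing Systems 24, 2011. arXiv:1109.2415.

\bibitem{VRMV} S.~Villa, L.~Rosasco, S.~Mosci, and A.~Verri, \emph{Proximal methods for the latent group lasso penalty}, arXiv:1209.0368, 2012.

\bibitem{VSBV} S.~Villa, S.~Salzo, L.~Baldassarre, and A.~Verri, \emph{Accelerated and inexact forward-backward algorithms}, SIAM J. Optim., 23 (2013), pp.~1607--1633.

\bibitem{YL} L.~Yang and M.~Lin, \emph{Inexact accelerated proximal gradient method revisited: a shadow-point-enhanced variant}, arXiv:2504.20453, 2025.

\end{thebibliography}
\end{document}
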